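# Hardness and Optimal Approximation for the Minmax Regret p-Median Problem on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the placement of $p$ medians on a tree whose edge lengths are known and whose vertex weights are only known to lie in intervals. The number $p$ is part of the input, and the goal is to minimize the maximum regret. Both the classical $p$-median problem on a tree and the minmax regret problem with $p=1$ are polynomially solvable. We prove that the minmax regret $p$-median problem is strongly NP-hard already on a path. On a tree, we prove that it is NP-hard to approximate within $2-\varepsilon$ for every fixed $\varepsilon>0$. The known ratio 2, obtained by solving one classical instance, is therefore the best constant ratio achievable in polynomial time unless P = NP.

**Keywords:** Location theory, minmax regret optimization, $p$-medians, hardness of approximation.

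## 1 Introduction

The $p$-median problem asks for $p$ facilities on a network that minimize the total weighted distance from the vertices to their nearest facilities. It is NP-hard on a general graph [12] and solvable in $O(pn^2)$ time on a tree with $n$ vertices [19]. The weights represent demands, which usually have to be estimated. In the minmax regret model [15], each weight is given by an interval. A solution is judged by the largest amount by which it can fall behind the optimum once the weights are revealed.

Most work on medians in this model concerns a single facility. For trees, the algorithms in [2,3,8] were followed by the $O(n\log n)$-time algorithms of Yu, Lin, and Wang [20] and of Brodal, Georgiadis, and Katriel [7], and then by the linear-time algorithm of Bhattacharya, Kameda, and Song [5]. Uncertain weights thus add nothing to the complexity of the 1-median of a tree. For centers, Averbakh and Berman [1] reduced the problem with interval weights to $n+1$ classical instances, so it is polynomial on trees for arbitrary $p$. Yu, Lin, and Wang [20] closed their paper with the challenge of removing the remaining gaps between classical location problems and their minmax regret versions.

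We show that for the $p$-median problem the gap cannot be removed unless P = NP. To our knowledge, when $p$ is part of the input, neither a polynomial algorithm nor a hardness result was known for trees or paths. The best known guarantee was the ratio 2 of the general midpoint algorithm of Kasperski and Zieliński [13] and Conde [9]. We prove strong NP-hardness on a path. Our main result is that on a tree no constant ratio below 2 is achievable in polynomial time unless P = NP. Both results hold whether the facilities may lie on edges or must be vertices.

Among related lower bounds, Kasperski and Zieliński [14] recently obtained the factors $4/3$ for minmax regret assignment, under the Unique Games Conjecture, and about $1.0025$ for minmax regret spanning tree. A robust $p$-median problem is also known to be hard on a line [6], but there the scenarios form an arbitrary explicit list and the objective is the maximum cost.

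The proof for trees makes the optimal solutions of a classical $p$-median instance simulate a computation with logarithmic memory. This computation certifies that a word is far from the encoding of every satisfying assignment of a formula. Encoding by low-degree polynomials and treating one variable at a time are ideas from proof checking [4,16]. Gupta, Guruswami, and Singhal [10] decode a linear function from a tensor code in small space by applying the function before decoding, and we use the same exchange. Our setting additionally requires logarithmic memory and a correct treatment of every word, however corrupted. For this we adapt the counters of Misra and Gries [17].

Section 2 gives the definitions and a lemma shared by both reductions. Section 3 treats paths, Section 4 treats trees, and Section 5 lists open questions.

## 2 Notation and Definitions

Let $T=(V,E)$ be a tree with $n$ vertices and positive edge lengths, and let $d$ denote the distance between its points. A *placement* is a sequence $X=(x_1,\dots,x_p)$ of points of $T$, not necessarily distinct. It is a *vertex placement* if every $x_i$ is a vertex. Write $d(v,X)=\min_i d(v,x_i)$. Each vertex $v$ has an interval $[w_v^-,w_v^+]$ of nonnegative numbers. A *scenario* $S$ selects a weight $w_v^S$ from each interval. Define

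$$F(S,X)=\sum_{v\in V}w_v^S\,d(v,X),\qquad R(X,Y)=\max_S\,\bigl(F(S,X)-F(S,Y)\bigr).$$

The *maximum regret* of $X$ is $Z(X)=\max_Y R(X,Y)$. Here $Y$ may be restricted to vertex placements, since every scenario has an optimal one [11]. The *minmax regret $p$-median problem* is to find a placement attaining $Z^*=\min_X Z(X)$. In the *vertex-restricted version*, $X$ must be a vertex placement. Logarithms are to base 2, and $[q]=\{1,\dots,q\}$.

Our instances have integer lengths, whose sum is denoted by $\Delta$, and are built in two steps. First, each vertex receives an integer *base weight* $w_v^0\ge0$. A vertex placement is *canonical* if it minimizes $F_0(X)=\sum_v w_v^0d(v,X)$. The set $\mathcal C$ of canonical placements is *rigid* if moving one facility of a canonical placement to an adjacent vertex never gives a canonical placement. Second, each vertex receives an integer *offset interval* $[o_v^-,o_v^+]$, which is $[0,0]$ whenever $w_v^0=0$. Let

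$$\rho(X,Y)=\sum_{v\in V}\ \max_{o\in\{o_v^-,\,o_v^+\}}o\cdot\bigl(d(v,X)-d(v,Y)\bigr),\qquad U=\sum_{v\in V}\max\{|o_v^-|,|o_v^+|\}.$$

With $M=(p+1)\Delta U+1$, the weight intervals are given by $w_v^\pm=Mw_v^0+o_v^\pm$. These values are positive whenever $w_v^0>0$.

**Lemma 2.1.** *If $\mathcal C$ is rigid, then $Z^*=\min_{X\in\mathcal C}\max_{Y\in\mathcal C}\rho(X,Y)$, and a canonical placement attains $Z^*$.*

*Proof.* Let $\eta(X)=F_0(X)-\min F_0$. We first find, for every placement $X$, some $X'\in\mathcal C$ with

$$|d(v,X)-d(v,X')|\le(p+1)\Delta\,\eta(X)\quad\text{for all }v\in V.\tag{1}$$

Independently move each facility that is inside an edge to a random end of that edge, keeping its expected position unchanged. While each facility stays on its edge, $d(v,X)$ is a minimum of affine functions of the positions, so $F_0$ is concave. A non-canonical vertex placement has $\eta\ge1$. By Jensen's inequality, $\eta(X)$ is therefore at least the probability that the outcome is not canonical.

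Let $X''$ move each facility to its nearer end, with ties broken arbitrarily. Let $\delta\le1/2$ be the largest probability with which a single facility deviates from $X''$. If $\delta>0$, fix the outcomes of all other facilities. By rigidity, one of the two remaining outcomes is not canonical. Hence $\eta(X)\ge\delta$. If $X''\in\mathcal C$, then $X'=X''$ satisfies (1), since no facility moves farther than $\delta\Delta$. Otherwise $\eta(X)\ge1-p\delta\ge1-p\eta(X)$, and every $X'\in\mathcal C$ satisfies (1).

Now $R(X,Y)=M(\eta(X)-\eta(Y))+\rho(X,Y)$. For $X\in\mathcal C$ and arbitrary $Y$, (1) gives $R(X,Y)\le\rho(X,Y')$, so $Z(X)=\max_{Y\in\mathcal C}\rho(X,Y)$. For arbitrary $X$ and $Y\in\mathcal C$, it gives $R(X,Y)\ge\rho(X',Y)$, so $Z(X)\ge Z(X')$. ∎

In particular, the two versions of the problem have the same optimal value on such instances.

## 3 Minmax Regret p-Median on a Path

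We reduce from Vertex Cover. The given graph has vertices $1,\dots,N$ and edges $e_2,\dots,e_{J-1}$, and we ask for a cover of size exactly $s\le N$. Subsection 3.1 defines the path and its base weights, and Subsection 3.2 adds the offsets.

### 3.1 The Canonical Placements

Let $p=2N$, $B=8J+2$, and $L=8pB$. The path lies on the real line and has the following vertices.

- For $1\le i\le p$, *cluster* $i$ consists of the points $iL+x$ with $x$ even and $|x|\le B$.
- For $1\le i<p$, *gap* $i$ consists of the points $iL+L/2+\theta$ with $\theta$ an integer and $|\theta|\le B$.
- The two ends are $L/2$ and $pL+L/2$.

We refer to vertices by their local coordinates $x$ and $\theta$. The *sites* of cluster $i$ are

$$D_i=\{0,8,\dots,8J\}\ \text{ for odd }i,\qquad D_i=\{-2\}\cup\{2,10,\dots,8J+2\}\ \text{ for even }i.$$

A continuous piecewise linear function with extreme slopes $-c$ and $c$ equals a constant plus $\sum_a\omega_a|x-a|$. Its *coefficient* $\omega_a$ is half the increase of slope at $a$, and $\sum_a\omega_a=c$. For a finite set $D\subseteq[-B,B]$, let $f_D$ agree with $x^2$ on $D$, be linear between consecutive elements of $D$, and have extreme slopes $-2B$ and $2B$. For the sets used here, its coefficients on $D$ are positive.

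The base weights are accumulated as follows. For each gap $i$, add the coefficients of $f_{D_i}$ to cluster $i$ and those of $f_{D_{i+1}}$ to cluster $i+1$. Give the gap itself twice the coefficients of $f_{\{-B,\dots,B\}}$, for a total weight of $4B$. Give each end of the path weight $2B$. All these weights are integers. Let $\Omega$ be their sum multiplied by $\Delta$, and add $\Omega$ to the first and last vertex of every cluster.

A placement with one facility in each cluster is described by its local coordinates $x_1,\dots,x_p$. For $C\subseteq[N]$, let $X_C$ have $x_{2i-1}=0$ for all $i$, with $x_{2i}=2$ for $i\in C$ and $x_{2i}=-2$ otherwise. For $j\in[J]$, let $Y_j$ have $x_{2i-1}=8j$ and $x_{2i}=8j+2$ for all $i$.

**Lemma 3.1.** *Up to the order of the facilities, the canonical placements are the $X_C$ and the $Y_j$. They form a rigid set.*

*Proof.* With one facility in each cluster, the weights $\Omega$ cost $2pB\Omega$ and all other weights cost at most $\Omega$. A vertex placement that leaves a cluster empty costs at least $2\Omega(L/2-2B)\ge4pB\Omega$. Thus a canonical placement has one facility in each cluster.

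In such a placement, each cluster is served by its own facility. Vertex $\theta$ of gap $i$ is served at distance

$$\frac L2+\min\{\theta-x_i,\ x_{i+1}-\theta\}=\frac L2+\frac{x_{i+1}-x_i}2-\Bigl|\theta-\frac{x_i+x_{i+1}}2\Bigr|.\tag{2}$$

Up to a constant, gap $i$ therefore costs $2B(x_{i+1}-x_i)-(x_i+x_{i+1})^2/2$. The linear terms telescope and cancel against the variable cost $2B(x_1-x_p)$ of the two ends. Writing $g_i(x)=f_{D_i}(x)-x^2$, we get

$$F_0(X)=\text{const}+\sum_{i<p}\Bigl(g_i(x_i)+g_{i+1}(x_{i+1})+\tfrac12(x_i-x_{i+1})^2\Bigr).$$

Between consecutive sites $a<a'$ we have $g_i(x)=(x-a)(a'-x)$. Beyond an extreme site $a$, and within $[-B,B]$, we have $g_i(x)\ge(x-a)^2$. So $g_i$ is 0 at sites and at least 4 at the other vertices of the cluster.

Since $D_i\cap D_{i+1}=\emptyset$, each summand is at least 2, with equality exactly when $x_i$ and $x_{i+1}$ are sites that differ by 2. Equality holds throughout precisely for the $X_C$ and the $Y_j$. No two sites are adjacent, which gives rigidity. ∎

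### 3.2 The Reduction

Define

$$\phi_1(C)=s-|C|,\qquad \phi_J(C)=J(|C|-s),$$
$$\phi_j(C)=j(|C|-s)+1-|C\cap e_j|\quad(1<j<J).$$

All of these are nonpositive if and only if $C$ is a vertex cover of size $s$. We can write $\phi_j(C)=\sum_{i\in C}a_{ij}+\phi_j(\emptyset)$, where $-1=a_{i1}\le a_{i2}\le\dots\le a_{iJ}=J$. Let $\Gamma=4N(J+2)$.

**Lemma 3.2.** *In polynomial time one can compute polynomially bounded offsets, all multiples of $1/16$, such that for all $C$, $C'$, and $j$,*

$$\rho(X_C,X_{C'})\le\Gamma,\qquad\rho(X_C,Y_j)=\Gamma+4\phi_j(C),\qquad\rho(Y_j,X_C)>\Gamma.$$

*Proof.* For $i\in[N]$ and $t\in[J]$, let $v_{it}$ be vertex $4t-1$ of gap $2i-1$. Give $v_{i1}$ the offset interval $[-1,-1]$. For $t\ge2$, give $v_{it}$ the interval $[0,a_{it}-a_{i,t-1}]$. By (2),

$$d(v_{it},X_C)-d(v_{it},Y_j)=x_{2i}+\max\{8(j-t)+2,\ -8j-2\},$$

where $x_{2i}=\pm2$ is the coordinate in $X_C$. This difference is nonnegative for $t\le j$ and negative for $t>j$. Hence the $v_{it}$ contribute to $\rho(X_C,Y_j)$ the amount $\sum_ia_{ij}x_{2i}$ plus a term independent of $C$. This equals $4\phi_j(C)+\beta_j$ for an integer $\beta_j$. They contribute at most $4N(J+2)=\Gamma$ to $\rho(X_C,X_{C'})$.

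Next, let $\psi$ interpolate $\psi(0)=0$ and $\psi(8j)=\beta_j-\Gamma$ linearly, with extreme slopes 0. Use its coefficients, which are multiples of $1/16$, as one-point offset intervals at the sites of cluster 1. They add $\Gamma-\beta_j$ to $\rho(X_C,Y_j)$ and nothing to $\rho(X_C,X_{C'})$.

Finally, let $U_0$ be the value of $U$ so far, and give the left end of the path the interval $[0,\Gamma+U_0\Delta]$. No canonical placement is closer to this end than $X_C$, so the first two relations are unaffected. Moreover, $\rho(Y_j,X_C)\ge8(\Gamma+U_0\Delta)-U_0\Delta>\Gamma$. All remaining offsets are zero. ∎

Multiply the offsets by 16. By Lemmas 2.1, 3.1, and 3.2, $Z^*\le16\Gamma$ if and only if the graph has a vertex cover of size $s$. Vertices of weight zero have degree two and occur in no canonical placement, so they can be suppressed. This proves the first result.

**Theorem 3.3.** *When $p$ is part of the input, the minmax regret $p$-median problem and its vertex-restricted version are strongly NP-hard on a path, even with positive integer weight bounds and lengths.*

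## 4 Minmax Regret p-Median on a Tree

Subsection 4.1 recalls the 2-approximation. Subsection 4.2 proves the matching lower bound.

### 4.1 The Midpoint Algorithm

**Lemma 4.1 [19].** *Given a nondecreasing function $f_v$ for each vertex of a tree, a vertex placement $Y$ minimizing $\sum_vf_v(d(v,Y))$ can be found with $O(pn^2)$ operations and function evaluations.*

Taking $f_v(t)=\min_{w\in\{w_v^-,w_v^+\}}w\,(t-d(v,X))$ shows that $Z(X)$ is computable in polynomial time for any given $X$. The lemma also yields a classical $p$-median $\bar X$ for the scenario $\bar S$ in which every weight is the midpoint of its interval.

**Lemma 4.2 [9,13].** $Z(\bar X)\le2Z^*$.

*Proof.* For all placements $X$ and $Y$,

$$R(X,Y)=F(\bar S,X)-F(\bar S,Y)+\tfrac12\sum_v(w_v^+-w_v^-)\,|d(v,X)-d(v,Y)|.$$

If $X^*$ attains $Z^*$, this gives $R(\bar X,X^*)\le R(X^*,\bar X)\le Z^*$. Hence $R(\bar X,Y)\le R(\bar X,X^*)+R(X^*,Y)\le2Z^*$ for every $Y$. ∎

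### 4.2 A Matching Lower Bound

We first show that canonical placements can express any system of constraints arranged in a tree. We then build such a system from a 3-CNF formula. If the formula is unsatisfiable, the solutions of the system spell all words of a certain length. If it is satisfiable, some word differs from each of them in almost all positions. The last step turns this difference into a factor of nearly 2 in the regret.

#### 4.2.1 Simulating Labelings by Medians

A *labeling system* consists of a rooted tree $H$, a label set $D_u\subseteq\{0,\dots,\Lambda\}$ for each node $u$, and a set $Q_u\subseteq D_{\mathrm{par}(u)}\times D_u$ for each non-root node. Here $\mathrm{par}(u)$ is the parent of $u$, and $\Lambda\ge1$. A labeling $(\tau_u)$ with $\tau_u\in D_u$ is *valid* if $(\tau_{\mathrm{par}(u)},\tau_u)\in Q_u$ for every non-root $u$. For the root we put $Q_u=\{0\}\times D_u$. Let $|H|$ be the number of nodes.

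**Lemma 4.3.** *Given a labeling system that has a valid labeling, one can construct, in time polynomial in $|H|$ and $\Lambda$, a number $p$ and a tree with polynomially bounded positive integer lengths and base weights such that:*

1. *$\mathcal C$ is rigid and, up to order, corresponds bijectively to the valid labelings;*
2. *for each node $u$ there is a vertex $b_u$ with $d(b_u,X)=8\Lambda+2\tau_u$ whenever $X\in\mathcal C$ corresponds to $(\tau_u)$.*

*Proof.* Let $A=4\Lambda$. The *gadget* of a node $u$ contains a *spine*, which is a path of $2\Lambda$ unit edges from $a_u$ to $b_u$. For each $(\sigma,\tau)\in Q_u$ it contains a *site* $c$, joined by an edge of length $2A+\tau-\sigma$ to the spine vertex at distance $\sigma+\tau$ from $b_u$. Thus

$$d(c,a_u)=2A+2\Lambda-2\sigma,\qquad d(c,b_u)=2A+2\tau.$$

A leaf called an *anchor* is attached to each site at distance $A$. One more anchor is attached to $b_u$ at distance $3A$.

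For each non-root $u$, a *bridge* leads from $a_u$ to $b_{\mathrm{par}(u)}$. It consists of an edge of length $3A$, then $2\Lambda$ unit edges, and another edge of length $3A$. Its inner vertices are numbered $0,\dots,2\Lambda$ in this direction. Spine and bridge vertices are called *light*. Let $p$ be the number of anchors plus $|H|$. A placement is *regular* if it consists of all anchors and one site $c_u=(\sigma_u,\tau_u)$ in each gadget.

In a regular placement, every spine vertex is within $2A+2\Lambda$ of its own chosen site and at least $3A-\Lambda$ from every other facility. It is therefore served by that site. With $\sigma=\sigma_u$ and $\tau=\tau_{\mathrm{par}(u)}$, vertex $t$ of the bridge of $u$ is then served at distance

$$5A+2\Lambda+\min\{t-2\sigma,\ 2\tau-t\}=5A+2\Lambda+\tau-\sigma-|t-\sigma-\tau|.$$

For an integer $0\le s\le2\Lambda$ we have $\sum_{t=0}^{2\Lambda}|t-s|=s^2-2\Lambda s+\Lambda(2\Lambda+1)$. So the distances on this bridge sum to $(\tau-\sigma)^2$ plus a function of $\tau$ plus a function of $\sigma$. Consequently, the total distance of all light vertices has the form

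$$\sum_u\kappa(c_u)+\sum_{u\ne\text{root}}(\tau_{\mathrm{par}(u)}-\sigma_u)^2,\tag{3}$$

where the $\kappa(c)$ are explicit, polynomially bounded integers. Let $\kappa^*=\max_c|\kappa(c)|$ and $\Omega=|H|\kappa^*+1$.

Give every light vertex base weight $A$, and give each $b_u$ an additional $A\Omega$. Give site $c=(\sigma,\tau)$ weight $(4A+2\tau)\Omega+\kappa(c)>0$. The cost due to the sites and the additional weights is the *heavy cost*. Let $AC_0$ be its value when only the anchors are open. In that situation each site is served at distance $A$ and each $b_u$ at distance $3A$. Give every anchor weight $AC_0+1$.

Consider a vertex placement containing all anchors, and measure costs in units of $A$. Taken alone, one of the other $|H|$ facilities reduces the heavy cost by

- $(4A+2\tau)\Omega+\kappa(c)+(A-2\tau)\Omega=5A\Omega+\kappa(c)$, if it is at site $c=(\sigma,\tau)$;
- at most $3A\Omega$, if it is on a spine;
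- nothing, if it is at an anchor or an inner vertex of a bridge.

For a regular placement these savings add up. Together with (3), its cost is

$$C_0-5A\Omega|H|+\sum_{u\ne\text{root}}(\tau_{\mathrm{par}(u)}-\sigma_u)^2.\tag{4}$$

In general the joint saving is at most the sum of the individual savings. If two facilities are at sites of one gadget, only one of their savings at $b_u$ is realized, which loses at least $(A-2\Lambda)\Omega=A\Omega/2$. A non-regular placement containing all anchors therefore costs at least

$$C_0-|H|(5A\Omega+\kappa^*)+A\Omega/2>C_0-5A\Omega|H|.$$

A vertex placement that misses an anchor costs more than $C_0$.

The last sum in (4) vanishes exactly when the chosen sites describe a valid labeling, and such a labeling exists. These placements are thus the canonical ones. Moving one facility to an adjacent vertex destroys regularity, so $\mathcal C$ is rigid. ∎

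#### 4.2.2 Merging Lists in Small Space

Fix an integer $k\ge2$; hidden constants may depend on $k$. Let $\Phi$ be a formula with at most $N$ variables and at most $N$ clauses, each having three literals. Put

$$\ell=\lceil\log N\rceil,\qquad h=\lceil\ell^{1/3}\rceil,\qquad g=\lceil\ell/\log h\rceil,\qquad q=\ell^2,\qquad\lambda=\lfloor\log\ell\rfloor+1.$$

Then $h^g\ge N$ and $g=O(\ell/\log\ell)$. By taking $N$ larger than a constant, we may assume that $h\ge6$, $4kh\le\ell$, and $2kg\le\ell$. Let $K$ be a prime field with $\ell^{5h}\le|K|\le2\ell^{5h}$. It can be found by trial division, since $|K|=N^{o(1)}$. We regard $[q]$ as a subset of $K$.

Let $W$ be a finite vector space over $K$. A *curve* is a univariate polynomial of degree less than $h$ with coefficients in $W$. A *sample* is a pair $(r,a)\in[q]\times W$, and it *lies on* the curve $G$ if $G(r)=a$. A set of samples is *consistent* if they all lie on one curve. Two distinct curves share fewer than $h$ samples.

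The following procedure reads a sequence of distinct samples. Wherever it has a choice, any choice is allowed.

**Algorithm 1.** SKETCH

```
begin
1  start with an empty buffer and an empty table of curves
2  for each sample a do
3  begin
4     if a lies on a curve of the table
         then add 1 to the counter of one such curve
         else put a into the buffer
5     if kh samples of the buffer lie on one curve G
         then remove them and enter G into the table with counter kh
6     if the buffer has k²h samples then empty it
7     if the table has k curves
         then subtract the smallest counter from all counters
              and delete the curves whose counter is 0
8  end
9  return the counters ν, with ν(G) = 0 for G outside the table
end
```

For a nonnegative function $\nu$, let $|\nu|$ be the sum of its values.

**Lemma 4.4.** *If SKETCH reads $n_0$ samples, then $|\nu|\le n_0$, and the number of these samples lying on any curve $G$ is at most $\nu(G)+\frac2k(n_0-|\nu|)+2kh$.*

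*Proof.* Between iterations, no curve contains $kh$ samples of the buffer. Indeed, by induction any set found in Line 5 includes the new sample, which is then removed. This also shows that the curve entered in Line 5 is not already in the table.

Let $n_1$ be the number of samples discarded in Line 6, and let $n_2$ be the total subtracted in Line 7. Then $n_1+n_2\le n_0-|\nu|$. The samples on $G$ fall into four classes.

- At most $n_1/k$ were discarded in Line 6.
- Fewer than $kh$ are in the final buffer.
- At most $\nu(G)+n_2/k$ were counted for $G$, in Line 4 or 5.
- The rest were counted for other curves, fewer than $h$ for each entry ever made in the table.

Every deleted entry has lost at least $kh$ in Line 7, so at most $n_2/(kh)+k$ entries were made. The last class thus has at most $n_2/k+kh$ samples. Adding the four bounds proves the lemma. ∎

A *list* is a function $\mu$ from a finite set to the nonnegative integers that has $|\mu|\le\ell$ and at most $k\lambda$ nonzero values. Define

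$$\hat\mu(a)=\mu(a)+\tfrac2k(\ell-|\mu|)\ge0.$$

The *image* of $\mu$ under a map $f$ assigns to $b$ the value $\sum_{f(a)=b}\mu(a)$. It is a list with the same total.

The procedure MERGE takes lists $\mu_1,\dots,\mu_q$ on $W$. Its *input samples* are the pairs $(r,a)$ with $\mu_r(a)>0$, of which there are at most $q\ell=\ell^3$. It runs copies $0,\dots,\lambda-1$ of SKETCH in parallel. For $r=1,\dots,q$, copy $i$ receives, in any order, the samples $(r,a)$ for which bit $i$ of $\mu_r(a)$ is 1. If copy $i$ returns $\nu_i$, then MERGE returns

$$\nu=\Bigl\lfloor\frac1q\sum_i2^i\nu_i\Bigr\rfloor,$$

which is a list on the set of curves.

**Lemma 4.5.** *For every output $\nu$ of MERGE and every curve $G$,*

$$\frac1q\sum_{r=1}^q\hat\mu_r(G(r))\le\hat\nu(G)+2.$$

*Proof.* Let $\nu'=\frac1q\sum_i2^i\nu_i$. Multiply the bound of Lemma 4.4 for copy $i$ by $2^i/q$ and sum over $i$. Since $\sum_i2^i<2\ell$, we obtain

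$$\frac1q\sum_r\mu_r(G(r))\le\nu'(G)+\frac2k\Bigl(\frac1q\sum_r|\mu_r|-|\nu'|\Bigr)+\frac{4kh\ell}q.$$

Now use $\nu'(G)\le\nu(G)+1$, $|\nu'|\ge|\nu|$, and $4kh\ell\le q$. ∎

A linear map $\pi:W\to W'$ acts on samples, and coefficientwise on curves. Call it *faithful* for $\mu_1,\dots,\mu_q$ if it maps every inconsistent set of at most $h+1$ input samples to an inconsistent set.

**Lemma 4.6.** *If $\pi$ is faithful and $\nu$ is an output of MERGE on $\mu_1,\dots,\mu_q$, then the image of $\nu$ is a possible output of MERGE on the images of $\mu_1,\dots,\mu_q$.*

*Proof.* By interpolation, a minimal inconsistent set consists either of two samples with the same $r$ or of $h+1$ samples with distinct values of $r$. Also, a linear map preserves consistency. Hence $\pi$ is injective on the input samples, and a set of input samples is consistent if and only if its image is.

Each curve in a table is the unique curve through the $kh$ samples that created it. The tests in Lines 4 and 5 are therefore consistency tests on sets of input samples. So is the comparison of curves from different copies when $\sum_i2^i\nu_i$ is formed. Applying $\pi$ to every step of the run thus gives a legal run on the images, and its output is the image of $\nu$. ∎

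#### 4.2.3 Checking a Word

Let $\mathcal P_j$ be the space of polynomials over $K$ in $t_1,\dots,t_j$ with degree less than $h$ in each variable. Then $K=\mathcal P_0\subset\dots\subset\mathcal P_g$, and a member of $\mathcal P_j$ is a curve in $t_j$ over $\mathcal P_{j-1}$. Associate distinct points of $[h]^g$ with the variables of $\Phi$. A polynomial $P\in\mathcal P_g$ *represents* the assignment in which a variable is true exactly when $P$ is nonzero at its point. By interpolation on $[h]^g$, every assignment is represented.

A *probe* consists of $k$ clauses of $\Phi$, repetitions allowed, and a *seed* $(\theta_1,\dots,\theta_{\lceil g/h\rceil})$ of elements of $K$. It determines points $z^0,\dots,z^{3k}\in K^g$. The points $z^1,\dots,z^{3k}$ are those of the variables in the chosen clauses. The point $z^0$ consists of the first $g$ entries of

$$\theta_1,\ \theta_1^h,\ \dots,\ \theta_1^{h^{h-1}},\ \theta_2,\ \theta_2^h,\ \dots,\ \theta_2^{h^{h-1}},\ \dots$$

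This blockwise Kronecker substitution maps distinct monomials of $\mathcal P_g$ to distinct monomials of total degree at most $gh^h\le\ell^{h+1}$. A nonzero polynomial of total degree $D$ vanishes at a uniformly random point with probability at most $D/|K|$ [18]. For a uniformly random seed, it follows that

$$\Pr[P(z^0)=0]\le\ell^{1-4h}\qquad\text{for every nonzero }P\in\mathcal P_g.\tag{5}$$

Let $W=K^{3k+1}$, and define the linear map $\pi(P)=(P(z^0),\dots,P(z^{3k}))$. A vector of $W$ is *refuted* if it falsifies one of the chosen clauses when the three coordinates of that clause are read as truth values, with nonzero meaning true.

For a curve $G$ over $W$, let $\mathrm{ev}_j(G)\in W$ be obtained by evaluating coordinate $i$ of $G$ at $z^i_j$, for each $i$. For $P\in\mathcal P_j$, let $G_P$ be the curve obtained by applying $\pi$ to the coefficients of $P$ as a curve in $t_j$. Then

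$$G_P(r)=\pi(P|_{t_j=r}),\qquad\mathrm{ev}_j(G_P)=\pi(P).\tag{6}$$

Consider the complete $q$-ary tree of height $g$. It has $L=q^g=N^{O(1)}$ leaves. The leaves below a node of height $j$ are indexed by $(r_1,\dots,r_j)\in[q]^j$, where $r_j$ selects the child. A *word* $y\in K^L$ assigns a letter $y_u$ to each leaf $u$. Let $\mathrm{agr}(x,y)$ be the number of leaves at which two words agree. A word is *accepted* if some run of the following nondeterministic procedure accepts it.

**Algorithm 2.** CHECK($y$)

```
begin
1  choose a probe
2  for each leaf u do
      μ_u ← the list with value ℓ at (y_u, ..., y_u);  e_u ← 0
3  for each internal node u, bottom-up, where j is the height of u,
   do either Line 4 or Line 5
4     ν ← an output of MERGE on the lists of the children of u
      μ_u ← the image of ν under ev_j
      e_u ← the sum of e_v over the children v of u
5     μ_u ← any list on W;  e_u ← q^j
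6  accept if e_root ≤ L/k and every a with μ_root(a) ≥ ℓ/k is refuted
end
```

Line 5 lets a node choose its list freely, at the price of having all leaves below it counted in $e_{\mathrm{root}}$.

**Lemma 4.7.** *If $\Phi$ is satisfiable, there is a word $x$ with $\mathrm{agr}(x,y)\le5L/k$ for every accepted word $y$.*

*Proof.* Fix a run on a word $y$. For a node $u$ of height $j$ and $P\in\mathcal P_j$, let $\alpha_u(P)$ be the fraction of leaves $(r_1,\dots,r_j)$ below $u$ whose letter is $P(r_1,\dots,r_j)$. We prove by induction that

$$\alpha_u(P)\le\frac{\hat\mu_u(\pi(P))+2j}\ell+\frac{e_u}{q^j}.\tag{7}$$

At a leaf, the left side is 0 unless $P=y_u$, in which case $\mu_u(\pi(P))=\ell$. After Line 5, the right side is at least 1. After Line 4, average (7) over the children, using $P|_{t_j=r}$ at child $r$. By (6) and Lemma 4.5,

$$\alpha_u(P)\le\frac{\hat\nu(G_P)+2j}\ell+\frac{e_u}{q^j}.$$

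By (6) again, $\nu(G_P)\le\mu_u(\pi(P))$. Since $|\nu|=|\mu_u|$, this proves (7).

Let $P\in\mathcal P_g$ represent a satisfying assignment, and let $x$ be its table of values on $[q]^g$. For no probe is $\pi(P)$ refuted. An accepting run therefore has $\mu_{\mathrm{root}}(\pi(P))<\ell/k$, and so $\hat\mu_{\mathrm{root}}(\pi(P))<3\ell/k$. Now (7) gives $\mathrm{agr}(x,y)/L\le3/k+2g/\ell+1/k\le5/k$. ∎

**Lemma 4.8.** *If $\Phi$ is unsatisfiable, every word is accepted.*

*Proof.* Fix $y$. For the analysis, define a list $\mu_u^*$ on $\mathcal P_j$ at every node $u$ of height $j$. At a leaf it has value $\ell$ at the constant $y_u$. At an internal node it is a fixed output of MERGE, run over the space $\mathcal P_{j-1}$ on the lists $\mu^*$ of the children. These lists do not depend on a probe.

At most $k$ polynomials $P$ have $\mu^*_{\mathrm{root}}(P)\ge\ell/k$. Each represents an assignment that falsifies some clause. Put one such clause for each of them into the probe, fill the remaining places arbitrarily, and draw the seed uniformly at random.

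Call an internal node *bad* if $\pi$ is not faithful for the lists $\mu^*$ of its children. Every minimal inconsistent set of input samples has a nonzero *witness* in $\mathcal P_g$. For two samples with the same $r$, the witness is the difference of their values. For $h+1$ samples with distinct values of $r$, it is the difference between the last value and the value interpolated from the first $h$. By linearity, the image of the set is inconsistent whenever the witness does not vanish at $z^0$.

There are at most $\ell^{3(h+1)}$ such sets at a node. By (5), the node is bad with probability at most $\ell^{4-h}\le\ell^{-2}$. The expected number of leaves with a bad ancestor is thus at most $gL/\ell^2\le L/\ell$. This number exceeds $L/k$ with probability at most $k/\ell$. Also by (5), $\pi$ fails to be injective on the support of $\mu^*_{\mathrm{root}}$ with probability at most $\ell^{3-4h}$. The two probabilities sum to less than 1, so we can fix a seed for which neither event occurs.

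Let every node take as $\mu_u$ the image of $\mu_u^*$ under $\pi$. At leaves this agrees with Line 2. Bad nodes use Line 5. All other internal nodes can use Line 4, by Lemma 4.6 and (6). Then $e_{\mathrm{root}}$ is the number of leaves with a bad ancestor, which is at most $L/k$. By injectivity, each $a$ with $\mu_{\mathrm{root}}(a)\ge\ell/k$ equals $\pi(P)$ for some $P$ with $\mu^*_{\mathrm{root}}(P)\ge\ell/k$. By the choice of clauses, $a$ is refuted. Hence the run accepts. ∎

**Lemma 4.9.** *In time $N^{O(1)}$ one can construct a labeling system with $L$ distinguished leaves, each having label set $K$, whose valid labelings spell exactly the accepted words on these leaves.*

*Proof.* An element of $W$ takes $O(h\log\ell)$ bits. A probe takes $O(\ell+\lceil g/h\rceil h\log\ell)=O(\ell)$ bits. The *report* $(\mu_u,e_u)$ of a node takes $O(h\log^2\ell+\log L)=O(\ell)$ bits.

One copy of SKETCH over $W$ stores $O(h)$ samples, at most $k$ curves, and counters bounded by $\ell^3$. All $\lambda$ copies together take $O(h^2\log^2\ell)=o(\ell)$ bits. Their contents, together with the running sum of the values $e_v$, form a *state* of $O(\ell)$ bits.

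Replace each internal node $u$ of the $q$-ary tree by a downward chain $u_q,\dots,u_1$. Attach to $u_r$ the top of the chain of the $r$-th child of $u$, or that child itself if it is a leaf. A label of $u_r$ records

- the probe;
- the report of the $r$-th child;
- the states before and after this report is processed;
- for $r=q$, also the report of $u$.

Admit only the labels that describe a legal step of MERGE and of the running sum. In addition, $u_1$ must start from the empty state, the report at $u_q$ must follow Line 4 or 5, and the report of the root must pass Line 6. A run of MERGE always exists, so executing it is no restriction at nodes that use Line 5.

The label of a leaf is its letter, which determines its report. Adjacent labels are compatible when they agree on the probe, state, or report that they share. Valid labelings then describe exactly the accepting runs.

There are $2^{O(\ell)}=N^{O(1)}$ candidate labels at each node. Processing one report involves $O(\lambda^2)$ iterations of SKETCH, each with at most $2^{O(h^2\log\ell)}$ choices. Legality can therefore be tested by exhaustive search in time $N^{O(1)}$. ∎

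#### 4.2.4 The Reduction

We extend the system of Lemma 4.9. Give each distinguished leaf a new label $(*,a)$ for every $a\in K$, and give every other node one new label $*$. New labels are compatible with all new labels and with no old label. A valid labeling is now of one of two kinds. A *free* labeling uses only new labels and spells an arbitrary word. A *checked* labeling uses only old labels and spells an accepted word.

Next, add nodes with label set $\{0,1\}$ whose labels are determined by their parents.

- The root gets a child $o$. Its label is 1 in a free labeling and 0 in a checked one.
- Each distinguished leaf $u$ gets a child $(u,a)$ for every $a\in K$. In a free labeling spelling $x$, its label is 1 exactly when $x_u=a$. In a checked labeling spelling $y$, its label is 1 exactly when $y_u\ne a$.

Number the labels of all other nodes consecutively from 0. Free labelings exist, so Lemma 4.3 applies. In the resulting tree, give $b_o$ the offset interval $[L,L]$, give each $b_{(u,a)}$ the interval $[0,1]$, and set all other offsets to zero.

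Let $X$ and $X'$ be the placements of free labelings spelling $x$ and $x'$, and let $Y$ be the placement of a checked labeling spelling $y$. By part 2 of Lemma 4.3,

$$\rho(X,X')=2\bigl(L-\mathrm{agr}(x,x')\bigr)\le2L,$$
$$\rho(X,Y)=2L+2\,\mathrm{agr}(x,y),$$
$$\rho(Y,X)\ge-2L+2(|K|-2)L\ge4L.$$

Suppose that $\Phi$ is satisfiable. Take the free labeling that spells the word of Lemma 4.7. By Lemma 2.1,

$$Z^*\le2L(1+5/k).$$

Suppose that $\Phi$ is unsatisfiable. By Lemma 4.8, for every free $X$ there is a checked $Y$ spelling the same word, so $\rho(X,Y)=4L$. Every checked $Y$ has $\rho(Y,X)\ge4L$ against any free $X$. By Lemma 2.1,

$$Z^*\ge4L.$$

Given $\varepsilon>0$, fix $k$ with $(2-\varepsilon)(1+5/k)<2$. The instance is built in polynomial time and its numbers are polynomially bounded. If $X$ is a $(2-\varepsilon)$-approximate placement, then $\Phi$ is satisfiable if and only if $Z(X)<4L$. This can be tested by Lemma 4.1. Together with Lemma 4.2, we have the main result.

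**Theorem 4.10.** *Let $p$ be part of the input. For every fixed $\varepsilon>0$, it is NP-hard to approximate the minmax regret $p$-median problem on a tree within $2-\varepsilon$. This holds even if all lengths and weight bounds are polynomially bounded positive integers and $w_v^+-w_v^-\le1$ for every $v$. It also holds for the vertex-restricted version. Unless P = NP, the ratio 2 of the $O(pn^2)$-time midpoint algorithm is therefore the best constant ratio achievable in polynomial time for either version.*

## 5 Concluding Remarks

On trees, interval weights leave the 1-median and the $p$-center tractable. For the $p$-median with $p$ in the input, no polynomial algorithm guarantees a better constant ratio than replacing every interval by its midpoint, unless P = NP.

Two questions remain. First, Theorem 3.3 does not exclude a polynomial-time approximation scheme on a path. The proof of Theorem 4.10 uses branching both to realize arbitrary constraints and to avoid storing a recursion stack. Second, both reductions use many facilities. By enumeration and Lemma 4.1, the vertex-restricted version on a tree is solvable in $O(pn^{p+2})$ time, and we do not know whether it is fixed-parameter tractable in $p$.
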